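\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\F}{\mathcal{F}}

\title{Median Q$(\sigma)$: Off-Policy Evaluation with Arbitrary Function Classes from Realizability near the Target Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for off-policy evaluation usually assume Bellman completeness. If the function class only contains the value function of the target policy, exponentially many episodes can be necessary. If it contains the value functions of all policies, a polynomial bound is known, but only for linear classes and a known behavior policy. We prove a polynomial bound for arbitrary classes and an unknown behavior policy. The class only has to approximate, in mean square, the values of policies near the target, and the data only have to cover the target. When the behavior policy is known, a model of advantages and the total reward of each episode are enough. Our estimator, Median Q$(\sigma)$, mixes sampled and expected backups and lets a state-dependent sampling degree $\sigma$ absorb the regression error. We also prove that realizability for every constant $\sigma$ does not suffice.
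\end{abstract}

\section{Introduction}

Off-policy evaluation is a basic task in reinforcement learning (RL): we estimate the value of a target policy $\pi$ from episodes generated by a behavior policy $\mu$. In a large state space, value functions are fitted within a function class $\F$. The standard analysis assumes that the data cover the relevant states (\emph{concentrability}) and that $\F$ is closed under the Bellman operator (\emph{completeness}) \cite{munos,chen}. Completeness can be destroyed by adding one function to $\F$. One would prefer to assume only \emph{realizability}, which asks that certain true value functions lie in $\F$.

Foster et al.\ \cite{foster} showed that concentrability and realizability for all policies are insufficient when the data are single transitions. They left the case of full trajectories open. For trajectories, Jia et al.\ \cite{jia} proved a lower bound exponential in the horizon $H$ when only the target is realizable. Recently, Tkachuk, Szepesv\'ari and Tan \cite{tk26} proved a polynomial upper bound when the values of all policies are linear in known features, all policies are covered, and $\mu$ is known. Other routes around completeness use occupancy ratios \cite{uehara,vdl}, a stronger form of coverage \cite{xie,jia}, or a bound on how far Bellman backups leave the class \cite{zanette}. This leaves the following question. \emph{For a general function class, does realizability of true value functions make evaluation from trajectories possible with polynomially many episodes, and which policies must be realizable?}

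We answer it with the sampling degree $\sigma$ of the GQ$(\sigma,\lambda)$ algorithm of Yang et al.\ \cite{yang19}. That algorithm blends a sampled backup with an expected backup and uses no importance weights. Its expected update contains the kernel $\sigma P^\mu+(1-\sigma)P^\pi$, so every blend evaluates some policy. If $\sigma$ may depend on the state and action, an inaccurate backup that lies between the two extremes is therefore the \emph{exact} backup of another policy. Realizability still applies to it.

We first show that a constant $\sigma$ cannot serve this purpose. Even if three known features realize the values for every $\sigma\in[0,1]$, every estimator needs $2^{\Omega(H)}$ episodes (Theorem \ref{thm:lower}).

We then propose Median Q$(\sigma)$. At each stage two players name functions that fit the data, and the backup uses only the part of the correction on which they agree. The estimate is the value of this game. Let returns lie in $[0,1]$, and let $C$ be the concentrability of the target alone. If $\F$ approximates the values of the policies near $\pi$ with root mean square error $\eta$, then with probability $1-\delta$ the error from $n$ episodes is
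\[
O\Big(\sqrt{C}\,H^2\eta+\sqrt{CH^3\log(H|\F|/\delta)/n}\Big).
\]
Theorem \ref{thm:main} specifies the neighborhood, whose radius shrinks with the desired accuracy when the one-step policy ratios are bounded.

Finally, we apply the theorem to value classes, advantage classes and model selection. In the linear setting of \cite{tk26}, it lowers the sample size from $\tilde O(C_{\rm all}^5H^7d^3/\epsilon^2)$ to $\tilde O(CH^6d/\epsilon^2)$, where $C_{\rm all}\ge C$ is the all-policy concentrability, and it does not use $\mu$. Our results concern sample size. Solving the game by enumeration takes time exponential in $H$.

\section{Background and Notations}

We consider a Markov decision process (MDP) with stages $h=1,\dots,H$, finite but arbitrarily large state sets $\mathcal S_h$, a finite action set $\mathcal A$ and a fixed initial distribution. The pair $(R_h,S_{h+1})$ is drawn given $(S_h,A_h)$. Rewards are nonnegative and sum to at most $1$ along every possible path from every state.

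Policies are Markov, and may be randomized and depend on $h$. A policy $\nu$ has value functions $Q^\nu_h,V^\nu_h$, expected return $J(\nu)$, and occupancies $d_h^\nu(s)$ and $d_h^\nu(s,a)$. We write $f(s,\nu)=\sum_a\nu_h(a|s)f(s,a)$.

The learner knows $\pi$ and receives $n$ independent episodes of $\mu$. We write $\Pn$ for the average over these episodes, $\E$ for the expectation over a fresh episode of $\mu$, and $\|u\|_h^2=\E[u(S_h,A_h)^2]$. The symbol $\E_h^{\pi,\mu}$ denotes expectation over $s\sim d_h^\pi$ and $a\sim\mu_h(\cdot|s)$. With $0/0=0$, let
\[
C=\max_h\sum_{s,a}\frac{d_h^\pi(s,a)^2}{d_h^\mu(s,a)},\qquad
\rho=\max_{h,\ s:\,d_h^\mu(s)>0}\ \sum_a\frac{\pi_h(a|s)^2}{\mu_h(a|s)} .
\]
Both lie in $[1,\infty]$, and $C\le\max_{h,s,a}d_h^\pi(s,a)/d_h^\mu(s,a)$.

\subsection{Sampled and Expected Backups}

\textbf{Q$(\sigma)$ and its extensions.} Sarsa backs up $f(s,a)$ at the sampled action, while Expected Sarsa backs up $f(s,\pi)$. We call their difference the \emph{gap},
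\[
Df(s,a)=f(s,\pi)-f(s,a).
\]
Q$(\sigma)$ \cite{sutton,deasis} backs up $f+(1-\sigma)Df$. Yang et al.\ added eligibility traces \cite{yang18} and linear function approximation \cite{yang19}. We use their return with $\lambda=1$, which telescopes to the observed rewards plus the sum of the later corrections $(1-\sigma)Df$. For $\sigma=0$ this is the $Q^\pi(1)$ return \cite{harut}. It is also the adjusted outcome used in g-estimation \cite{robins,lewis}.

\textbf{Skipping and witness policies.} In the linear setting, Weisz et al.\ \cite{weisz} and Tkachuk et al.\ \cite{tk24,tk26} skip the states at which actions have similar values. Closest to our argument is the policy optimization algorithm of Zheng \cite{zheng}. It shrinks an estimate into the true range of action values, so that the estimate is exactly the value of a mixture of actions. It relies on linear confidence intervals that hold at every state. For a general class such intervals can be useless. For example, if $\F$ consists of zero and the indicators of single states, and zero fits the data, then the interval at every unseen state is $[0,1]$.

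\subsection{A State-Dependent Sampling Degree}

From now on a \emph{sampling degree} is a sequence of functions $\sigma_h:\mathcal S_h\times\mathcal A\to[0,1]$, a generalization already suggested in \cite{sutton}. The policy $\pi_\sigma$ draws $a\sim\mu_h(\cdot|s)$, keeps it with probability $\sigma_h(s,a)$, and otherwise draws a new action from $\pi_h(\cdot|s)$. Its action value $Q_h^\sigma$ depends only on $\sigma_{h+1},\dots,\sigma_H$.

\begin{proposition}\label{prop:id}
For every $\sigma$ and $h$, an episode of $\mu$ satisfies
\begin{equation}\label{eq:mart}
\sum_{t\ge h}R_t+\sum_{t>h}\big[(1-\sigma_t)DQ_t^\sigma\big](S_t,A_t)=Q_h^\sigma(S_h,A_h)+M_h,
\end{equation}
where, given the history up to and including $A_h$, the term $M_h$ has mean zero and variance at most $H/4$. Moreover,
\begin{align}
J(\pi_\sigma)&=\E\Big[\sum_tR_t+\sum_t\big[(1-\sigma_t)DQ_t^\sigma\big](S_t,A_t)\Big],\label{eq:value}\\
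J(\pi)-J(\pi_\sigma)&=\sum_h\E_h^{\pi,\mu}\big[\sigma_hDQ_h^\sigma\big].\label{eq:pd}
\end{align}
\end{proposition}
\begin{proof}See Appendix A.\end{proof}

We treat two kinds of function approximation together.
\begin{itemize}
\item In the \emph{value mode}, $\mu$ is unknown. We set $\Gamma f=f$ and $G_h=\sum_{t\ge h}R_t$.
\item In the \emph{advantage mode}, $\mu$ is known, and only the total reward of an episode needs to be observed along with its states and actions. We set $\Gamma f(s,a)=f(s,a)-f(s,\mu)$ and $G_h=\sum_{t=1}^HR_t$.
\end{itemize}
In both modes $\F_h$ is a finite set of functions $\mathcal S_h\times\mathcal A\to[0,1]$, and $|\F|=\prod_h|\F_h|$. Infinite classes are handled by covering in Section \ref{sec:app}.

\begin{lemma}\label{lem:cov}
Let $u:\mathcal S_h\times\mathcal A\to\mathbb R$. In both modes, $\E_h^{\pi,\mu}|Du|\le\sqrt C\,\|\Gamma u\|_h$ if $C<\infty$, and $\|Du\|_h\le\sqrt\rho\,\|\Gamma u\|_h$ if $\rho<\infty$.
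\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\section{Q$(\sigma)$ with a Constant Sampling Degree}

\subsection{Instability Analysis}

For a constant $\sigma$, Eq.~(\ref{eq:mart}) suggests one backward pass. Given $f_{h+1},\dots,f_H$, we choose $f_h$ by regressing $G_h+(1-\sigma)\sum_{t>h}Df_t(S_t,A_t)$ on $\Gamma\F_h$.

An error in $f_t$ enters all earlier targets through $D$, which can enlarge its norm by a factor of $\sqrt\rho$. The perturbed target need not be the value of any policy, so realizability does not say that it can be fitted. Errors can therefore multiply from stage to stage. The bound of Lewis and Syrgkanis \cite[Theorem 3]{lewis} for g-estimation contains such a geometric factor. We now show that no estimator avoids this if only constant degrees are realizable.

\subsection{A Counterexample}

\begin{theorem}\label{thm:lower}
Let $m\ge3$ and $H=2m+1$. Let $\mathcal A=\{0,1\}$, let $\mu$ be uniform, and let $\pi$ always play $1$. There are a feature map $\phi$ with values in $[-1,1]^3$ and a family of MDPs with the following properties.
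\begin{enumerate}
\item In each MDP, $Q_h^\nu$ is linear in $\phi$, with coefficients in $[0,1]$, for every policy $\nu$ that ignores the state. This includes $\pi_\sigma$ for every constant $\sigma\in[0,1]$.
\item In each MDP, $d_h^\pi(s,a)\le8\,d_h^\mu(s,a)$ for all $h,s,a$.
\item If $n\le2^m/8$, every estimator $\hat J$ has $|\hat J-J(\pi)|\ge1/8$ with probability at least $1/3$ in some MDP of the family.
\end{enumerate}
\end{theorem}

The construction combines the planted subset of \cite{foster} with the resampling device of \cite{jia}. Let $\mathcal X$ be a set of $2N$ labels, where $N=12(m+1)^24^m$. An MDP is indexed by a sign $\theta\in\{\pm1\}$ and a set $I\subset\mathcal X$ of size $N$.

\begin{itemize}
\item At stages $1,\dots,m+1$ a state is a pair $(x,z)\in\mathcal X\times\{\pm1\}$. Initially $x$ is uniform on $I$ and $z=1$. At stages $h\le m$, action $1$ keeps $z$ and redraws $x$ uniformly from its own half, $I$ or $\mathcal X\setminus I$. Action $0$ redraws $(x,z)$ uniformly.
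\item Later states are $(\mathtt{open},y)$ and $(\mathtt{lock},y)$ with $y\in\{\pm1\}$. At every stage $h\ge m+1$, action $0$ leads to $(\mathtt{open},y)$ with $y$ uniform.
\item At stage $m+1$, action $1$ leads from $(x,z)$ with $x\in I$ to $(\mathtt{open},y)$ with probability $\frac12(1+\theta zy/4)$. If $x\notin I$, it leads to $(\mathtt{open},y)$ with probability $\frac14(1-\theta zy/2)$ and to $(\mathtt{lock},z)$ with probability $\frac12$. At later stages action $1$ keeps the state.
\end{itemize}
Define $\psi_\theta(x,z)=\theta z/4$, $\psi_\theta(\mathtt{open},y)=y$ and $\psi_\theta(\mathtt{lock},y)=\theta y$. The only reward is $R_H=(1+\psi_\theta(S_{H+1}))/2$.

Appendix C proves the theorem. An episode is informative about $\theta$ only if its first $m$ actions or its last $m$ actions all equal $1$. Note that the policy which follows $\mu$ inside the lock and $\pi$ elsewhere has values that depend on $I$, and these are not realizable. The next section makes use of such state-dependent mixtures.

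\section{Median Q$(\sigma)$}

\subsection{Objective Function}

By Proposition \ref{prop:id}, a correction is harmless to later regressions if it lies between $0$ and the true gap. We cannot check this, but we can guarantee it whenever one of two candidate functions is right.

A \emph{record} after stage $h$ is a list $w=(f_t^-,f_t^+)_{t>h}$ with $f_t^\pm\in\F_t$. It defines the corrections, the return and the loss
\begin{align*}
c_t&=\operatorname{median}\{0,\ Df_t^-,\ Df_t^+\}\quad\text{(pointwise)},\\
Y_h&=G_h+\sum_{t>h}c_t(S_t,A_t),\\
\hat L_h(f)&=\Pn\big[(\Gamma f(S_h,A_h)-Y_h)^2\big].
\end{align*}
For a complete record, let $Y_0=\sum_tR_t+\sum_tc_t(S_t,A_t)$. Given tolerances $\alpha_h>0$, the \emph{legal} functions at stage $h$ are
\begin{equation}\label{eq:legal}
\mathcal V_h(w)=\Big\{f\in\F_h:\ \hat L_h(f)\le\min_{g\in\F_h}\hat L_h(g)+2\alpha_h^2\Big\}.
\end{equation}
This set is never empty. Our estimate is the value of an alternating game,
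\begin{equation}\label{eq:game}
\hat J=\min_{f_H^-\in\mathcal V_H}\ \max_{f_H^+\in\mathcal V_H}\ \cdots\ \min_{f_1^-\in\mathcal V_1}\ \max_{f_1^+\in\mathcal V_1}\ \Pn[Y_0],
\end{equation}
where each $\mathcal V_h$ is computed from the moves already made.

\subsection{Algorithm Derivation}

From the viewpoint of either player, the median is a Q$(\sigma)$ correction.

\begin{proposition}\label{prop:med}
Let $p,g\in\F_h$ and $c=\operatorname{median}\{0,Dp,Dg\}$. There is a function $\sigma_h$ with values in $[0,1]$ such that, pointwise,
\[
c=(1-\sigma_h)Dp\qquad\text{and}\qquad|\sigma_hDp|\le|D(p-g)|.
\]
\end{proposition}
\begin{proof}
The median of three numbers lies between any two of them. Since $c$ lies between $0$ and $Dp$, we can take $\sigma_h=1-c/Dp$, with $\sigma_h=0$ where $Dp=0$. Since $c$ lies between $Dp$ and $Dg$, we have $|\sigma_hDp|=|Dp-c|\le|Dp-Dg|$.
\end{proof}

Suppose one player always names the true value function for the sampling degree built so far. The opponent can then change $\sigma$, but cannot make any regression misspecified. The opponent must also fit the data, so $\pi_\sigma$ stays near $\pi$. Both players have this honest strategy available. The value of the game is therefore close to $J(\pi)$, although the learner never finds out which moves are honest.

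The use of two competing provers, of whom only one needs to be honest, comes from refereed games and debate \cite{feige,irving}. Pairwise comparison of value functions appears in \cite{xie,vdl2}. Algorithm \ref{alg} computes (\ref{eq:game}) by the call $\textsc{Value}(H,\emptyset)$.

\begin{algorithm}[h]
\caption{Median Q$(\sigma)$: the procedure $\textsc{Value}(h,w)$}\label{alg}
\begin{algorithmic}
\REQUIRE episodes, target $\pi$, classes $\F_1,\dots,\F_H$, tolerances $\alpha_1,\dots,\alpha_H$
\STATE Compute $Y_h$ on every episode from the record $w$.
\IF{$h=0$}
\RETURN $\Pn[Y_0]$
\ENDIF
\STATE Compute $\mathcal V_h(w)$ by Eq.~(\ref{eq:legal}).
\RETURN $\min_{f^-\in\mathcal V_h(w)}\max_{f^+\in\mathcal V_h(w)}\textsc{Value}\big(h-1,\ ((f^-,f^+),w)\big)$
\end{algorithmic}
\end{algorithm}

\subsection{Error Analysis}

For $\tau\in[0,1]$, define a neighborhood of the target by
\[
\Sigma(\tau)=\{\sigma:\ \|\sigma_hDQ_h^\sigma\|_h\le\tau\text{ for all }h\}.
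\]
These are the mixtures whose backup differs from the expected backup by at most $\tau$, in root mean square, at each stage. The set $\Sigma(1)$ contains every sampling degree. The \emph{local approximation error} is
\[
\eta(\tau)=\sup_{\sigma\in\Sigma(\tau)}\max_h\min_{f\in\F_h}N_h(f-Q_h^\sigma),
\qquad N_h(u)=\max\{\|\Gamma u\|_h,\|Du\|_h\}.
\]
It concerns only true value functions, so enlarging $\F$ cannot increase it. For $\delta\in(0,1)$ put
\[
L=\log(3H|\F|^2/\delta),\qquad\kappa=\sqrt{HL/n}.
\]

\begin{assumption}[Coverage of the target]\label{ass:cov}
$C<\infty$.
\end{assumption}

\begin{assumption}[Local approximation]\label{ass:loc}
The tolerances satisfy $\alpha_1\ge\dots\ge\alpha_H$ and, for every $h$,
\[
\alpha_h\ge4\kappa+\sum_{t=h}^H\eta(\tau_{t+1}),
\]
where $\tau_t=\min\{1,4\sqrt\rho\,\alpha_t\}$ for $t\le H$ and $\tau_{H+1}=0$.
\end{assumption}

We allow $\rho=\infty$, in which case $\tau_t=1$ for $t\le H$.

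\begin{theorem}[Error of Algorithm \ref{alg}]\label{thm:main}
Let Assumption \ref{ass:cov} hold. In either mode, with probability at least $1-\delta$, simultaneously for all tolerances that satisfy Assumption \ref{ass:loc},
\[
|\hat J-J(\pi)|\le5\sqrt C\sum_{h=1}^H\alpha_h .
\]
\end{theorem}

\begin{proof}
Write $\eta_h=\eta(\tau_{h+1})$ and $E_h=\sum_{t\ge h}\eta_t$, so that $\alpha_h\ge E_h+4\kappa$. Let $\|\cdot\|_2$ be the $L^2$ norm over a fresh episode. Records and functions are held fixed inside $\E$ and $\|\cdot\|_2$.

\medskip\noindent\underline{\textbf{Step 1: (Concentration over all records)}}

Fix $h$, a record after stage $h$ (legal or not), and $p,g\in\F_h$. Let $u=\Gamma p(S_h,A_h)$, $v=\Gamma g(S_h,A_h)$ and
\[
X=(v-Y_h)^2-(u-Y_h)^2=(v-u)(u+v-2Y_h).
\]
Since $|u|,|v|,|c_t|\le1$ and $|Y_h|\le H$, we have $|X|\le8H$. By Bernstein's inequality \cite{blm}, with probability at least $1-e^{-L}$,
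\begin{equation}\label{eq:bern}
\hat L_h(g)-\hat L_h(p)=\Pn[X]\ \ge\ \E[X]-\|X\|_2\sqrt{2L/n}-11\kappa^2 .
\end{equation}
For a fixed complete record, $Y_0\in[-H,H+1]$. By Hoeffding's inequality, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:hoef}
|\Pn[Y_0]-\E[Y_0]|\le3H\sqrt{L/(2n)}\le4H\kappa .
\end{equation}
There are at most $H|\F|^2$ instances of (\ref{eq:bern}) and $|\F|^2$ instances of (\ref{eq:hoef}). All of them hold with probability at least $1-\delta$. This event does not involve the tolerances, and we work on it from now on.

\medskip\noindent\underline{\textbf{Step 2: (The honest strategy)}}

Fix either player. Denote this player's moves by $p_t$ and the opponent's legal moves by $g_t$. When stage $h$ is reached, let $\sigma_t$ for $t>h$ be given by Proposition \ref{prop:med} for the pair $(p_t,g_t)$. These degrees determine $Q_t^\sigma$ for all $t\ge h$, and no subsequent move changes these functions. The player chooses
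\[
p_h\in\arg\min_{f\in\F_h}N_h(f-Q_h^\sigma).
\]
The choice does not depend on $g_h$, so the order of the two moves at stage $h$ is irrelevant. We claim that for every $h$:
\begin{itemize}
\item[(a)] $N_h(p_h-Q_h^\sigma)\le\eta_h$;
\item[(b)] $p_h$ is legal, and every legal $g$ satisfies $\|\Gamma(g-p_h)\|_h\le3\alpha_h$;
\item[(c)] $\|\sigma_hDQ_h^\sigma\|_h\le\tau_h$.
\end{itemize}

\noindent\underline{\textbf{Step 3: (Verifying the claim)}}

Suppose the claim holds for all $t>h$. By (c) and the ordering of the tolerances, the degree $(0,\dots,0,\sigma_{h+1},\dots,\sigma_H)$ lies in $\Sigma(\tau_{h+1})$. This gives (a).

Since $c_t=(1-\sigma_t)Dp_t$, Eq.~(\ref{eq:mart}) yields
\[
Y_h=B+M_h+Z,\qquad Z=\sum_{t>h}\big[(1-\sigma_t)D(p_t-Q_t^\sigma)\big](S_t,A_t).
\]
Here $B=Q_h^\sigma(S_h,A_h)$ in the value mode, and $B=\sum_{t<h}R_t+Q_h^\sigma(S_h,A_h)$ in the advantage mode. In both cases $B\in[0,1]$. By (a) at the later stages, $\|Z\|_2\le E_h-\eta_h$.

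Take any $g\in\F_h$. Define $u,v,X$ as in Step 1 with $p=p_h$, and let $x=\|\Gamma(g-p_h)\|_h$. We have $\E[(v-u)M_h]=0$ and
\[
\E[(v-u)B]=\E[(v-u)\,\Gamma Q_h^\sigma(S_h,A_h)].
\]
The last identity is trivial in the value mode. In the advantage mode, $v-u$ has mean zero given the history up to $S_h$, and $B-\Gamma Q_h^\sigma(S_h,A_h)$ is determined by that history. Since $X=(v-u)^2+2(v-u)(u-Y_h)$, the Cauchy--Schwarz inequality gives
\[
\E[X]\ge x^2-2x\big(\|\Gamma(p_h-Q_h^\sigma)\|_h+\|Z\|_2\big)\ge x^2-2E_hx .
\]
Next, write $X=(v-u)(u+v-2B)-2(v-u)M_h-2(v-u)Z$. We have $|u+v-2B|\le4$ and $|v-u|\le2$, and $M_h$ has conditional variance at most $H/4$. Hence
\[
\|X\|_2\le4x+\sqrt H\,x+4E_h\le5\sqrt H\,x+4E_h .
\]
Substituting both bounds into (\ref{eq:bern}),
\begin{align*}
\hat L_h(g)-\hat L_h(p_h)&\ge x^2-2(E_h+4\kappa)x-(6E_h\kappa+11\kappa^2)\\
&\ge x^2-2\alpha_hx-\alpha_h^2=(x-\alpha_h)^2-2\alpha_h^2 .
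\end{align*}
The right side is at least $-2\alpha_h^2$ for every $g$, so $p_h$ is legal. If $g$ is legal, the left side is at most $2\alpha_h^2$, so $x\le3\alpha_h$. This proves (b).

By Proposition \ref{prop:med}, pointwise,
\begin{equation}\label{eq:dev}
|\sigma_hDQ_h^\sigma|\le|D(p_h-g_h)|+|D(p_h-Q_h^\sigma)| .
\end{equation}
If $\rho<\infty$, then Lemma \ref{lem:cov}, (a) and (b) give $\|\sigma_hDQ_h^\sigma\|_h\le3\sqrt\rho\,\alpha_h+\eta_h\le4\sqrt\rho\,\alpha_h$. This norm is also always at most $1$. This proves (c) and completes the induction.

\medskip\noindent\underline{\textbf{Step 4: (The value of the game)}}

Consider a complete play in which one player is honest. By (\ref{eq:pd}), (\ref{eq:dev}) and Lemma \ref{lem:cov},
\[
|J(\pi)-J(\pi_\sigma)|\le\sqrt C\sum_h(3\alpha_h+\eta_h)\le4\sqrt C\sum_h\alpha_h .
\]
By (\ref{eq:value}) and (a), $|\E[Y_0]-J(\pi_\sigma)|\le E_1$. Together with (\ref{eq:hoef}) and $E_1+4H\kappa\le\sum_h\alpha_h$, this gives
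\[
|\Pn[Y_0]-J(\pi)|\le\Delta:=5\sqrt C\sum_h\alpha_h .
\]
The honest strategy of the minimizer shows that $\hat J\le J(\pi)+\Delta$. The honest strategy of the maximizer shows that $\hat J\ge J(\pi)-\Delta$.
\end{proof}

The bound in the introduction is the case of equal tolerances $\alpha_h=H\eta+4\kappa$, with $\eta\ge\eta(\tau_1)$. More generally, the quality of approximation may degrade away from the target.

\begin{corollary}\label{cor:slope}
Let $C<\infty$ and suppose $\eta(\tau)\le\eta_0+\beta\tau$ on $[0,1]$, where $\beta=0$ or $\rho<\infty$. Let $q=4\beta\sqrt\rho$, with $q=0$ if $\beta=0$, and set $\alpha_h=(1+q)^{H-h}(H\eta_0+4\kappa)$. With probability at least $1-\delta$,
\[
|\hat J-J(\pi)|\le5\sqrt C\,He^{qH}(H\eta_0+4\kappa).
\]
\end{corollary}
\begin{proof}
We have $4\kappa+\sum_{t\ge h}\eta(\tau_{t+1})\le H\eta_0+4\kappa+q\sum_{t=h+1}^H\alpha_t=\alpha_h$. So Theorem \ref{thm:main} applies.
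\end{proof}

Thus a slope $\beta\le1/(4H\sqrt\rho)$ costs only a constant factor and adds no error floor. This parallels the localized Bellman error of Zanette \cite{zanette}. His condition concerns the backups of all members of the class, whereas ours survives any enlargement of the class.

\section{Applications}\label{sec:app}

\subsection{Value Classes}

\begin{corollary}\label{cor:all}
Let $C<\infty$, and suppose a class $\mathcal Q_h$ of $[0,1]$-valued functions contains $Q_h^\sigma$ for every $\sigma$ and $h$. This holds in particular under realizability for all policies. Let $\F_h\subseteq\mathcal Q_h$ be a sup-norm cover of radius $\xi=\epsilon/(20H^2\sqrt C)$. If
\[
n\ge1600\,CH^3\log(3H|\F|^2/\delta)/\epsilon^2,
\]
then the value mode with $\alpha_h=\epsilon/(5H\sqrt C)$ has $|\hat J-J(\pi)|\le\epsilon$ with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
We have $H\eta(1)\le2H\xi=\alpha_h/2$ and $4\kappa\le\alpha_h/2$. Apply Theorem \ref{thm:main}.
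\end{proof}

This answers the question of the introduction. The factor $C/\epsilon^2$ is already necessary when $H=1$ \cite{li}.

In the setting of \cite{tk26}, each reward lies in $[0,1]$ and the class is linear with $d$ bounded features and bounded coefficients. We divide the rewards and $\epsilon$ by $H$ and use $\log|\F|=\tilde O(dH)$. This gives $n=\tilde O(CH^6d/\epsilon^2)$, as stated in the introduction. Nonlinear classes are covered in the same way. For $k$-sparse coefficients, $d$ is replaced by $k\log d$. For an unknown feature map from a finite dictionary $\Phi$, it is replaced by $d+\log|\Phi|$.

\subsection{Advantage Classes}

In the advantage mode, $N_h$ vanishes on every function of the state alone. Hence Corollary \ref{cor:all} holds in that mode, with the same proof, if $\mathcal Q_h$ merely contains a function $Q_h^\sigma(s,a)-b_h^\sigma(s)$ for every $\sigma$. The baseline $b_h^\sigma$ is arbitrary. No value function has to be approximable by the class, not even that of $\mu$ or $\pi$. No reward model and no intermediate rewards are needed.

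\subsection{Model Selection}

Because $\eta$ is monotone in the class, we can also choose among unrelated classes without knowing their errors.

\begin{corollary}\label{cor:ms}
Let $\F^1,\dots,\F^K$ be arbitrary finite classes, and let $\eta^k$ be the unknown value of $\eta(1)$ for $\F^k$. Put $\ell_k=\max_h\log|\F_h^k|$ and
\[
\kappa_k^2=\frac Hn\Big(2H(\ell_k+\log K)+\log\frac{3HK}{\delta}\Big).
\]
Given a finite bound $\bar C\ge C$, there is an estimator $\tilde J$ such that, in either mode and with probability at least $1-\delta$,
\[
|\tilde J-J(\pi)|\le40H\sqrt{\bar C}\,\min_k\big(H\eta^k+4\kappa_k\big).
\]
\end{corollary}
\begin{proof}See Appendix D.\end{proof}

\section{Conclusions}

We studied which value functions a class must represent for off-policy evaluation from trajectories. Representing the mixtures of $\pi$ and $\mu$ for all constant sampling degrees leaves the problem exponentially hard. Approximating the state-dependent mixtures near $\pi$ makes it polynomial for every function class. When $\mu$ is known, approximating their advantages is enough. We have not shown that the powers of $H$ or the slope threshold in Corollary \ref{cor:slope} are optimal, and we do not give an efficient method for solving the game.

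\appendix

\section*{Appendix A: Proof of Proposition \ref{prop:id}}

Let
\[
U_t=\sigma_tQ_t^\sigma+(1-\sigma_t)Q_t^\sigma(\cdot,\pi)=Q_t^\sigma+(1-\sigma_t)DQ_t^\sigma,\qquad U_{H+1}=0 .
\]
By the definition of $\pi_\sigma$, its state value is $V_t^\sigma(s)=U_t(s,\mu)$. Consider the Q$(\sigma)$ temporal difference error
\[
\delta_t=R_t+U_{t+1}(S_{t+1},A_{t+1})-Q_t^\sigma(S_t,A_t).
\]
By the Bellman equation of $\pi_\sigma$, it has mean zero given the history up to and including $A_t$. Since $R_t+U_{t+1}(S_{t+1},A_{t+1})\in[0,1]$, its conditional variance is at most $1/4$. Thus $M_h=\sum_{t\ge h}\delta_t$ is a sum of martingale differences with the stated mean and variance, and telescoping gives (\ref{eq:mart}).

Eq.~(\ref{eq:value}) follows from $J(\pi_\sigma)=\E[U_1(S_1,A_1)]$ and (\ref{eq:mart}) with $h=1$.

Telescoping $V^\sigma$ along an episode of $\pi$ gives the performance difference identity \cite{kakade},
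\[
J(\pi)-J(\pi_\sigma)=\sum_h\sum_sd_h^\pi(s)\big(Q_h^\sigma(s,\pi)-V_h^\sigma(s)\big).
\]
Since $Q_h^\sigma(s,\pi)-U_h(s,a)=[\sigma_hDQ_h^\sigma](s,a)$, this is (\ref{eq:pd}). \qed

\section*{Appendix B: Proof of Lemma \ref{lem:cov}}

Let $\rho(s)=\sum_a\pi_h(a|s)^2/\mu_h(a|s)$, and let $v(s)$ be the variance of $u(s,a)$ under $a\sim\mu_h(\cdot|s)$. In both modes $\sum_sd_h^\mu(s)v(s)\le\|\Gamma u\|_h^2$.

If $\rho(s)<\infty$, then $u(s,\pi)-u(s,\mu)$ is the covariance of $u$ and $\pi_h/\mu_h$ under $\mu_h(\cdot|s)$. Its square is therefore at most $(\rho(s)-1)v(s)$, and
\[
\sum_a\mu_h(a|s)\,Du(s,a)^2=v(s)+\big(u(s,\pi)-u(s,\mu)\big)^2\le\rho(s)v(s).
\]
Averaging over $d_h^\mu$ proves the second inequality.

If $C<\infty$, every state with $d_h^\pi(s)>0$ has $d_h^\mu(s)>0$ and $\rho(s)<\infty$. Summing over these states,
\[
\E_h^{\pi,\mu}|Du|\le\sum_sd_h^\pi(s)\sqrt{\rho(s)v(s)}
\le\Big(\sum_s\frac{d_h^\pi(s)^2\rho(s)}{d_h^\mu(s)}\Big)^{1/2}\|\Gamma u\|_h\le\sqrt C\,\|\Gamma u\|_h .
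\]
This proves the first inequality. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:lower}}

\textbf{Step 1: realizability.} At every stage,
\[
\E[\psi_\theta(S_{h+1})\mid S_h,A_h]=A_h\,\psi_\theta(S_h).
\]
Only action $1$ at stage $m+1$ needs checking. For $x\in I$ the left side is $\theta z/4$. For $x\notin I$ it is $-\theta z/4+\theta z/2=\theta z/4$. So if $\nu$ plays action $1$ at stage $t$ with probability $\nu_t$ in every state, then
\[
Q_h^\nu(s,a)=\frac12+\frac a2\,\psi_\theta(s)\prod_{t>h}\nu_t .
\]
This is linear in $\phi(s,a)=(1,\ a\psi_{+1}(s),\ a\psi_{-1}(s))$, which depends on neither $\theta$ nor $I$. In particular $J(\pi)=\frac12+\frac\theta8$.

\textbf{Step 2: coverage.} For $h\le m+1$, the state under $\pi$ is uniform on $I\times\{1\}$. Under $\mu$ its law is a mixture of this law and the uniform law on $\mathcal X\times\{\pm1\}$, so the ratio of state occupancies is at most $4$. For $h\ge m+2$, the policy $\pi$ visits only the two open states. Each has probability at least $1/4$ under $\mu$, because the previous action is $0$ with probability $1/2$. The action contributes a further factor of $2$.

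\textbf{Step 3: labels are uninformative.} Draw $I$ uniformly, and let $P_\theta$ be the resulting law of the data. Call $\mathbf 1\{x\in I\}$ the type of a label $x$. If all labels are replaced by their types, the law of the episodes does not depend on $I$. Given these episodes and $I$, the $k=n(m+1)$ labels are independent and uniform on their halves.

The labels are distinct except with probability at most $k^2/(2N)$. Given that they are distinct, and after averaging over $I$, their law is invariant under permutations of $\mathcal X$. It is therefore the uniform law $U$ on distinct $k$-tuples, whatever the types are. Let $\bar P_\theta$ be the law of one episode with labels and types erased. Then $P_\theta$ is within total variation $k^2/(2N)$ of $\bar P_\theta^{\otimes n}\otimes U$, and so
\[
\mathrm{TV}(P_{+1},P_{-1})\le k^2/N+n\,\mathrm{TV}(\bar P_{+1},\bar P_{-1}).
\]

\textbf{Step 4: erased episodes are uninformative.} The actions are independent fair bits and can be drawn in advance. Except with probability $2^{1-m}$, both the first $m$ actions and the last $m$ actions contain a $0$. Condition on such an action sequence.

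The signs $z$ have a law that does not involve $\theta$. The type at stage $m+1$ is uniform and independent of them. Under action $1$, the next state is then $(\mathtt{lock},z)$ with probability $1/4$, and $(\mathtt{open},y)$ with probability
\[
\tfrac14(1+\theta zy/4)+\tfrac18(1-\theta zy/2)=\tfrac38 .
\]
No other transition involves $\theta$. The final state is open, so the reward does not involve $\theta$ either. Hence $\mathrm{TV}(\bar P_{+1},\bar P_{-1})\le2^{1-m}$.

For $n\le2^m/8$ we obtain $\mathrm{TV}(P_{+1},P_{-1})\le\frac1{12}+\frac14=\frac13$. The two values of $J(\pi)$ differ by $1/4$, so the two probabilities of an error of at least $1/8$ sum to at least $2/3$. One of them is at least $1/3$. It is an average over $I$, so the same bound holds for some fixed $I$. \qed

\section*{Appendix D: Proof of Corollary \ref{cor:ms}}

We use Lepski's method \cite{lepski}. Order the classes so that $\ell_1\le\dots\le\ell_K$, and let $\mathcal G_h^k=\bigcup_{j\le k}\F_h^j$. Then $\log|\mathcal G^k|\le H(\ell_k+\log K)$. Apply Theorem \ref{thm:main} to each $\mathcal G^k$ with confidence parameter $\delta/K$. The corresponding value of $\kappa$ is at most $\kappa_k$. We work on the event that all $K$ conclusions hold.

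Let $a_j=8\kappa_12^j$ for $j=0,\dots,j_{\max}$, where $j_{\max}$ is the first index with $a_j\ge4H$. Let $k(j)$ be the largest $k$ with $8\kappa_k\le a_j$. Run Algorithm \ref{alg} on $\mathcal G^{k(j)}$ with all tolerances equal to $a_j$, and let $I_j$ be the closed interval of radius $5H\sqrt{\bar C}\,a_j$ around its output. Let $\hat\jmath$ be the smallest $j$ for which $\bigcap_{i\ge j}I_i$ is nonempty, and let $\tilde J$ be any point of that intersection.

Put $a^*=\min_k\max\{2H\eta^k,8\kappa_k\}$, attained at $k^*$. Since $\eta^1\le2$, we have $a_0\le a^*\le a_{j_{\max}}$. Let $j^*$ be the first index with $a_{j^*}\ge a^*$, so that $a_{j^*}\le2a^*$.

For $j\ge j^*$, the class $\mathcal G^{k(j)}$ contains $\F^{k^*}$. Its error $\eta(1)$ is therefore at most $a_j/(2H)$, and also $4\kappa_{k(j)}\le a_j/2$. So Assumption \ref{ass:loc} holds and $J(\pi)\in I_j$. It follows that $\hat\jmath\le j^*$, and both $\tilde J$ and $J(\pi)$ lie in $I_{j^*}$. Thus
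\[
|\tilde J-J(\pi)|\le20H\sqrt{\bar C}\,a^*\le40H\sqrt{\bar C}\,\min_k(H\eta^k+4\kappa_k),
\]
as claimed. \qed

\end{document}
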